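\documentclass[10pt,onecolumn,final]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sch}{\operatorname{sc}}

\begin{document}

\title{Switching Lower Bounds for Smooth Control Lyapunov Functions in Bounded Sampled-Data Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lie algebraic conditions of Chrysafi and Tsinias for sampled-data stabilization produce inputs with at most one switching, which lower a smooth Lyapunov function in arbitrarily short time. We show that, for bounded inputs, no fixed number of switchings is enough in general. This holds even if the Lyapunov function may be chosen freely among the smooth, positive definite and proper functions whose critical point at the origin is isolated, a class containing all real analytic candidates. For each odd $\rho\geq3$ we construct a polynomial single-input system for which one analytic function can be lowered from every nonzero state, in any short time $\eps$, by bounded inputs with $O(\eps^{1-\rho})$ switchings. For every function of the class and every input bound, there are states near the origin from which this order cannot be improved. We also construct, for each $k\geq2$, a polynomial system on $\R^{k+1}$ for which the optimal number of switchings is exactly $k$, when bounded inputs of zero mean are used at the states where the input does not affect the derivative of the function.
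\end{abstract}

\section{Introduction}
The Artstein--Sontag theorem \cite{Ar,So} links stabilization by almost smooth feedback to the existence of a smooth control Lyapunov function. For systems without such a function, two approaches have been developed. The first gives up smoothness: asymptotic controllability yields sample-and-hold stabilizers \cite{CLSS} and semiconcave Lyapunov functions \cite{Ri}, which decrease under suitable constant inputs. The second keeps a smooth function and lets the input switch within a sampling interval, so that the decrease is produced by Lie brackets; see \cite{Ts,TT,CT} and, for driftless systems, \cite{MR,FMR}. The two approaches are combined in \cite{TT2}. For smooth single-input systems
\begin{equation}\label{sys}
\dot x=f(x)+ug(x),\quad (x,u)\in\R^n\times\R,\quad f(0)=0,
\end{equation}
Chrysafi and Tsinias \cite{CT} obtain sufficient conditions which involve brackets of arbitrarily high order. Their inputs nevertheless switch at most once.

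The present paper examines how far the second approach can be taken by admitting further brackets and further switchings. The closest earlier result is due to Kawski \cite{Ka}, who showed that the system $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_1^3$, $\dot x_4=x_3^2-x_2^7$ is small-time locally controllable only by means of an increasing number of switchings. Such variations are studied further in \cite{AG}, and a recent account of good and bad brackets is given in \cite{BM}. Those results concern motion in a prescribed direction from a prescribed point. In the Lyapunov problem any direction of descent will do, and a different Lyapunov function changes both these directions and the points at which brackets are needed. We construct systems for which this freedom does not help. To our knowledge, the resulting bounds are the first to require arbitrarily many switchings without fixing the Lyapunov function.

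Let $\pi(t,x,u)$ denote the solution of \eqref{sys} with initial state $x$ and measurable bounded input $u$. In the terminology of \cite{CT}, system \eqref{sys} is \emph{semi-globally asymptotically stabilizable by bounded sampled-data feedback} (BSDF-SGAS) if the following holds. Given a ball about zero and sampling times $0=T_1<T_2<\cdots$, tending to infinity with bounded gaps, there is a bounded law $u(t)=k(t,x(T_i))$, $t\in[T_i,T_{i+1})$, under which zero is stable and attracts the ball. We use the following case of \cite[Proposition 1]{CT}, which extends \cite[Proposition 2]{TT}.

\begin{prop}\label{P1}
Let $V:\R^n\to\R^+$ be continuous, positive definite and proper. Suppose that to each bounded set $\Omega$ there corresponds $\mu>0$ such that, for each $x\in\Omega\setminus\{0\}$, there are arbitrarily small $\eps>0$ and inputs $u:[0,\eps]\to[-\mu,\mu]$ with
\begin{subequations}\label{dec}
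\begin{align}
V(\pi(\eps,x,u))&<V(x),\label{deca}\\
V(\pi(t,x,u))&\leq2V(x),\quad 0\leq t\leq\eps.\label{decb}
\end{align}
\end{subequations}
Then \eqref{sys} is BSDF-SGAS.
\end{prop}

When \eqref{deca} holds, we say that $u$ \emph{lowers $V$ from $x$}. If $V$ is smooth and $(fV)(x)>\mu|(gV)(x)|$, then $V$ increases near $x$ under all inputs bounded by $\mu$, so none of them lowers $V$ from $x$ in short time. Hence a smooth $V$ as in Proposition \ref{P1} satisfies, for some $\mu_0>0$,
\begin{equation}\label{weak}
fV\leq\mu_0|gV|\quad\text{in a neighborhood of zero}.
\end{equation}

Section II states our results (Propositions \ref{P2} and \ref{P3}), and Section III proves them. Section IV works out a three-dimensional case.

We use the following notation. For a vector field $X$ we put $XV:=(DV)X$. Subscripts $z,w,y$ denote partial derivatives. By $\mathcal V$ we denote the class of $C^\infty$, positive definite and proper functions on $\R^n$ for which zero is an isolated critical point. Critical points away from zero are allowed, and no nondegeneracy is imposed on the Hessian. By the \L ojasiewicz gradient inequality, $\mathcal V$ contains every real analytic, positive definite and proper function. The \emph{number of sign changes} $\sch(u)$ of an input on $[0,\eps]$ is the least $s$ such that $[0,\eps]$ splits into $s+1$ intervals, on each of which $u\geq0$ a.e.\ or $u\leq0$ a.e. It is $\infty$ if there is no such $s$. A piecewise constant input with $s$ switchings has $\sch(u)\leq s$. Finally, $c$ and $C$ denote positive constants, which may change from line to line and are independent of $u$ and $\eps$.

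\section{Main Results}
Our systems are built on the chain
\begin{equation}\label{chain}
\dot y=u,\qquad \dot a_1=-a_1+y^3,\qquad \dot a_i=-a_i+a_{i-1},\quad i=2,\dots,K.
\end{equation}
For the first result, fix an odd integer $\rho\geq3$ and an integer $K>3\rho^2-2\rho$, and add the equations
\begin{equation}\label{S1}
\dot b=-b+y^{3\rho},\qquad \dot z=a_K^2+b^2-a_1^{2\rho}.
\end{equation}

\begin{prop}\label{P2}
The system \eqref{chain}, \eqref{S1} on $\R^{K+3}$ has the following properties.

\textbf{(i)} Let $V\in\mathcal V$ and $\mu>0$. Every neighborhood of zero contains a state $x_0\neq0$ for which there are $c,\eps_0>0$ such that each input $u:[0,\eps]\to[-\mu,\mu]$, $\eps\leq\eps_0$, which lowers $V$ from $x_0$ satisfies
\begin{equation}\label{main}
\sch(u)\geq c\,\eps^{1-\rho}.
\end{equation}

\textbf{(ii)} Some real analytic $V_*\in\mathcal V$ satisfies the hypothesis of Proposition \ref{P1}, for all sufficiently small $\eps$ (depending on $x$), with piecewise constant inputs having at most $C\eps^{1-\rho}$ switchings. In particular, the system is BSDF-SGAS and the exponent in \eqref{main} is sharp.
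\end{prop}

For instance, $\rho=3$ and $K=22$ give a system on $\R^{25}$ for which the optimal number of switchings is of order $\eps^{-2}$.

At the states where $gV=0$, the inputs of \cite{TT,CT} have \emph{zero mean}, that is, $\int_0^\eps u\,dt=0$. The next result shows that, for such inputs, every additional switching makes new systems tractable. Fix $K\geq1$ and add to \eqref{chain} the single equation
\begin{equation}\label{S2}
\dot z=a_K^2-y^{2K+6}+y^{4K+6}.
\end{equation}

\begin{prop}\label{P3}
Let $k:=K+1\geq2$. The system \eqref{chain}, \eqref{S2} on $\R^{k+1}$ has the following properties.

\textbf{(i)} Let $V\in\mathcal V$ satisfy \eqref{weak}. Every neighborhood of zero contains a state $x_0\neq0$ with $(gV)(x_0)=(fV)(x_0)=0$ such that, for every $\mu>0$ and all sufficiently small $\eps$, each zero-mean input $u:[0,\eps]\to[-\mu,\mu]$ which lowers $V$ from $x_0$ satisfies $\sch(u)\geq k$.

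\textbf{(ii)} Some real analytic $V_*\in\mathcal V$ satisfies the hypothesis of Proposition \ref{P1} with constant inputs where $gV_*\neq0$, and with piecewise constant zero-mean inputs having at most $k$ switchings where $gV_*=0$.
\end{prop}

\begin{rem}\label{R1}
A function satisfying the hypotheses of \cite[Proposition 3]{CT} obeys \eqref{weak}. The proof given there lowers it, at each nonzero state with $gV=fV=0$, by a zero-mean input with at most one switching and with values independent of $\eps$. Thus, for each of our systems, no $V\in\mathcal V$ satisfies those hypotheses. By Proposition \ref{P2}, the gap persists for any refinement of the conditions which uses, at each state, a number of switchings independent of $\eps$ and inputs bounded as in Proposition \ref{P1}. This is so even if the brackets, their order and the number of switchings vary from state to state.
\end{rem}

\begin{rem}
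The competition between $b^2$ and $a_1^{2\rho}$ in \eqref{S1} is modeled on Kawski's example. The new ingredient is a rigidity property of the Lyapunov function (Lemmas \ref{L2} and \ref{L3}). The term $a_K^2$ is negligible over short times, but it forces $V$ to be strictly convex in $(a,b)$, in the sense of its level surface, at a suitable equilibrium. This prevents any choice of $V$ from offering a cheaper direction of descent. The equilibrium is located by a degree argument of the kind used in \cite{KZ,Br,Co}.
\end{rem}

\section{Proof of main results}
Both families are of the form
\begin{equation}\label{gen}
\dot z=L(w,y),\qquad \dot w=F(w,y):=Aw+\xi(y),\qquad \dot y=u,
\end{equation}
with state $x=(z,w,y)$ and polynomial $L$ and $\xi$. Put $\bar w(y):=-A^{-1}\xi(y)$, so that $F=A(w-\bar w(y))$. The following properties hold.

\textbf{H1}: $A$ is Hurwitz, $\xi(y)=O(y^3)$, and $L=|Hw|^2+O(|(w,y)|^3)$ for a matrix $H$ such that $(H,A)$ is observable.

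\textbf{H2}: $L(\bar w(y),y)>0$ for all $y\neq0$.

Indeed, for \eqref{S1} we have $w=(a_1,\dots,a_K,b)$, $Hw=(a_K,b)$, $\bar w=(y^3,\dots,y^3,y^{3\rho})$ and $L(\bar w,y)=y^6$. For \eqref{S2} we have $w=(a_1,\dots,a_K)$, $Hw=a_K$ and $L(\bar w,y)=y^6(1-y^{2K}+y^{4K})$. We first locate the state $x_0$.

\begin{lem}\label{L1}
Assume H1 and H2, and let $V\in\mathcal V$ satisfy \eqref{weak}. Every neighborhood of zero contains a state $x_0=(z_0,0,0)\neq0$, with $(gV)(x_0)=(fV)(x_0)=0$, near which
\begin{equation}\label{level}
V(z,w,y)<V(x_0)\iff z-z_0+U(w,y)<0.
\end{equation}
Here $U$ is smooth, $U(0,0)=0$, and near $(0,0)$
\begin{subequations}\label{U}
\begin{gather}
h:=U_w\cdot F+L\leq\mu_0|U_y|,\label{Ua}\\
y\,U_y(\bar w(y),y)>0\quad\text{for }y\neq0.\label{Ub}
\end{gather}
\end{subequations}
\end{lem}

\textbf{Proof:} By Sard's theorem, the function $z\mapsto V(z,0,0)$ has arbitrarily small regular values $\ell>0$. Take one so small that $\{V\leq\ell\}$ lies in the given neighborhood and in that of \eqref{weak}, and contains no critical point of $V$ except zero. The gradient of a function has index $1$ at an isolated critical point which is a local minimum \cite{Am}. Hence $\nabla V/|\nabla V|$ has degree $1$ on $\Sigma:=\{V=\ell\}$. Define
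\[
Y:=(V_z-L,\,-F,\,V_y).
\]
Suppose that $Y=-\lambda\nabla V$ at a point of $\Sigma$, with $\lambda\geq0$. The last component gives $gV=V_y=0$, so $fV\leq0$ and
\[
-\lambda|\nabla V|^2=Y\cdot\nabla V=V_z^2-fV\geq V_z^2.
\]
Thus $\lambda=0$ and $V_z=0$, whence $F=0$ and $L=0$. By H2 the point is on the $z$-axis, contrary to the choice of $\ell$. Therefore the linear homotopy from $\nabla V$ to $Y$ has no zeros on $\Sigma$, and $Y/|Y|$ has degree $1$.

At a preimage of the pole $(1,0,0)$ we have $F=0$, $V_y=0$ and $V_z>L\geq0$. Since $V_zL=fV\leq0$, it follows that $L=0$. So every preimage is of the form $x_0=(z_0,0,0)$ with $V_z>0$ and $gV=fV=0$, and there are finitely many of them. Near such a point, $\Sigma$ is a graph $z=z_0-U(w,y)$, on which $(V_w,V_y)=V_z\,(U_w,U_y)$. This gives \eqref{level} and \eqref{Ua}. By \eqref{Ua} and H2, the function $\psi(y):=U_y(\bar w(y),y)$ is nonzero for small $y\neq0$.

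The outward normals of $\Sigma$ at $x_0$ and of the unit sphere at the pole both have positive $z$-component. Hence the local degree at $x_0$ is the index of the map $(w,y)\mapsto(-F,U_y)$ at zero. The change of variables $(w,y)\mapsto(\omega,y)$, $\omega:=-F$, preserves orientation, because $\det(-A)>0$. In the new variables the map is $(\omega,\Psi(\omega,y))$ with $\Psi(0,\cdot)=\psi$. The homotopy $(\omega,\Psi(t\omega,y))$ shows that its index equals that of $\psi$. The local degrees sum to $1$, so at one of the preimages $\psi$ passes from negative to positive values. This is \eqref{Ub}. \hfill$\blacksquare$

\begin{lem}\label{L2}
Assume H1 and H2, and let $U$ be as in Lemma \ref{L1}. Then $DU(0,0)=0$, and $Q:=U_{ww}(0,0)$ is positive definite. Moreover, either the full Hessian of $U$ at $(0,0)$ is positive definite, or
\begin{equation}\label{lyap}
R(\omega):=Q\omega\cdot A\omega+|H\omega|^2\leq0\quad\text{for all }\omega.
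\end{equation}
\end{lem}

\textbf{Proof:} By \eqref{Ua}, $U_y$ has a constant nonzero sign on each connected subset of $\{h>0\}$. For a vector $\omega$ put
\[
h_\omega(s,y):=h(\bar w(y)+s\omega,y).
\]
By H2, $h_\omega(0,y)>0$ for $y\neq0$, while $h_\omega(0,0)=0$.

Condition \eqref{Ub} gives $U_y(0,0)=0$. If $p:=U_w(0,0)\neq0$, choose $\omega$ with $p\cdot A\omega>0$. Then $\partial_sh_\omega(0,0)=p\cdot A\omega>0$, so $h_\omega>0$ on a small rectangle $[0,s_0]\times[-y_0,y_0]$ with $(0,0)$ removed. This set is connected and contains points $(0,y)$ with both signs of $y$, contradicting \eqref{Ub}. Hence $DU(0,0)=0$.

With $\alpha:=U_{yy}(0,0)$ and $\beta:=U_{wy}(0,0)$, we now have
\[
U_y=\beta\cdot w+\alpha y+O(|(w,y)|^2),\qquad h=R(w)+y\,\beta\cdot Aw+O(|(w,y)|^3).
\]
Since $\bar w=O(y^3)$, \eqref{Ub} implies $\alpha\geq0$. If $(\alpha,\beta)\neq0$, then $\{U_y=0\}$ is a smooth hypersurface through zero on which $h\leq0$. Consequently,
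\begin{equation}\label{tan}
\beta\cdot w+\alpha y=0\ \Rightarrow\ R(w)+y\,\beta\cdot Aw\leq0.
\end{equation}
Note also that a symmetric matrix $P$ with $Pw\cdot Aw\leq-|Hw|^2$ for all $w$ is positive definite. Indeed, integration along $e^{tA}w$ gives $Pw\cdot w\geq2\int_0^\infty|He^{tA}w|^2dt$, and $(H,A)$ is observable. We distinguish two cases.

\textbf{CASE 1}: $\alpha>0$. By \eqref{tan}, the preceding observation applies to $P=Q-\beta\beta^{T}/\alpha$. This is the Schur complement of $\alpha$ in the Hessian, which is therefore positive definite.

\textbf{CASE 2}: $\alpha=0$. It suffices to prove \eqref{lyap}. Suppose that $R(\omega)>0$ for some $\omega$. Then $h_\omega$ is convex in $s$ on a small rectangle $|s|\leq s_0$, $|y|\leq y_0$.

\textbf{\emph{Subcase i}}: $\beta=0$. Then $U_y(s\omega,0)=\kappa s^2+O(s^3)$, and \eqref{Ua} gives $\mu_0|\kappa|\geq R(\omega)>0$. Decreasing first $s_0$ and then $y_0$, we may assume that $U_y$ has the sign of $\kappa$ at both points $(\bar w(y)\pm s_0\omega,y)$. For $y\neq0$, the convex function $h_\omega(\cdot,y)$ is positive at $s=0$, hence on one of the intervals $[-s_0,0]$ and $[0,s_0]$. So $U_y(\bar w(y),y)$ has the sign of $\kappa$ for both signs of $y$, contradicting \eqref{Ub}.

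\textbf{\emph{Subcase ii}}: $\beta\neq0$. As $y$ is arbitrary in \eqref{tan}, $\beta\cdot w=0$ implies $\beta\cdot Aw=0$. Thus $A^T\beta=-\gamma\beta$, where $\gamma>0$ by H1. The set $\{R>0\}$ is open and symmetric, so we may assume from the outset that $\beta\cdot\omega>0$. Decreasing $s_0$ and then $y_0$, we obtain $U_y(\bar w(y)+s_0\omega,y)>0$. For small $y<0$,
\[
\partial_sh_\omega(0,y)=-\gamma(\beta\cdot\omega)y+O(y^2)>0,
\]
so $h_\omega(\cdot,y)>0$ on $[0,s_0]$ by convexity. Hence $U_y(\bar w(y),y)>0$ for small $y<0$, again contradicting \eqref{Ub}. \hfill$\blacksquare$

Lemma \ref{L2} is enough for zero-mean inputs, which end on $y=0$. For general inputs we must also control the dependence of $U$ on $y$, which may be degenerate to infinite order.

\begin{lem}\label{L3}
For the system \eqref{chain}, \eqref{S1}, let $U$ be as in Lemma \ref{L1} and put $r:=2\rho$. Then, near $(0,0)$,
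\begin{equation}\label{Ulow}
U(w,y)\geq-C|y|\,\big(|w|^r+y^{4r}\big).
\end{equation}
\end{lem}

\textbf{Proof:} If the Hessian of $U$ is positive definite, then $U\geq0$ near zero. So we assume \eqref{lyap}. Since $Q$ is positive definite, $U(\cdot,y)$ has a unique local minimizer $m(y)$ near zero, with $m$ smooth and $m(0)=0$. Put $W(y):=U(m(y),y)$. Then
\begin{subequations}
\begin{gather}
U(w,y)\geq W(y)+c|w-m(y)|^2,\qquad |U_w(w,y)|\geq c|w-m(y)|,\label{conv}\\
W'(y)=U_y(m(y),y),\qquad U_{wy}(m(y),y)=-U_{ww}(m(y),y)\,m'(y).\label{env}
\end{gather}
\end{subequations}

\textbf{Step 1}: We show that, for small $y\neq0$,
\begin{equation}\label{Wp}
yW'(y)<0\ \Rightarrow\ |W'|\leq C(|m'|+\Delta)\Delta,\qquad\text{where }\ \Delta:=\frac{|m|^r}{|m|+|y|^3}.
\end{equation}
For $\lambda\in[0,1]$ consider the equation
\begin{equation}\label{path}
(1-\lambda)F(w,y)=\lambda U_w(w,y).
\end{equation}
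The matrix $(1-\lambda)A-\lambda Q$ is invertible. This is clear for $\lambda=0$. For $\lambda>0$, a vector $\omega$ in its kernel satisfies $\lambda|Q\omega|^2=(1-\lambda)Q\omega\cdot A\omega\leq0$, so $\omega=0$. By the implicit function theorem and compactness of $[0,1]$, for small $y$ the small solutions of \eqref{path} form a continuous path, of size $O(y)$, from $\bar w(y)$ to $m(y)$.

If $yW'(y)<0$, then $U_y$ has opposite signs at the ends of this path, by \eqref{Ub}. So it vanishes at a point $w$ of the path with $0<\lambda<1$. There $U_w\cdot F=|U_w||F|$, and \eqref{Ua} gives
\begin{equation}\label{key}
|U_w||F|+|Hw|^2\leq|w|^r.
\end{equation}
In particular, $|y|^3\leq|H\bar w|\leq|w-\bar w|+|w|^\rho$. Also $|w|\leq|w-\bar w|+C|y|^3$. As $w$ is small, these two inequalities give $|F|\geq c|w-\bar w|\geq c(|w|+|y|^3)$. By \eqref{conv} and \eqref{key},
\[
|w-m|\leq\frac{C|w|^r}{|w|+|y|^3}\leq C|w|^{r-1}.
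\]
Hence $|w|/2\leq|m|\leq2|w|$, and so $|w-m|\leq C\Delta$. Expanding $0=U_y(w,y)$ about $m$ and using \eqref{env}, we obtain \eqref{Wp}.

\textbf{Step 2}: Let $j\in\{1,2,\dots,\infty\}$ be the order of vanishing of $m$ at zero. Since $W(0)=0$, integration of \eqref{Wp} bounds $W$ from below. There are three cases.

\textbf{CASE 1}: $j=\infty$. Then $\Delta\leq|m|^{r-1}=O(y^{4r})$, so $W\geq-C|y|^{4r+1}$, and \eqref{Ulow} follows.

\textbf{CASE 2}: $4\leq j<\infty$. Then $\Delta\leq C|y|^{jr-3}$ and $|m'|+\Delta\leq C|y|^3$. Therefore
\[
W\geq-C|y|^{jr+1}\geq-C|y||m|^r\geq-C|y|\big(|w|^r+|w-m|^r\big).
\]
The last term is absorbed by $c|w-m|^2$ in \eqref{conv}, which gives \eqref{Ulow}.

\textbf{CASE 3}: $j\leq3$. Since $r\geq6$, we have $\Delta\leq C|y|^{5j}$ and $W\geq-C|y|^{5j+1}$. We claim that $W$ has a nonzero Taylor coefficient of order at most $2j$. Its leading term must then be positive for both signs of $y$, so that $U\geq W\geq0$ near zero.

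Suppose the claim is false, so that $W'=O(y^{2j})$. Write $m(y)=y^jv+O(y^{j+1})$ with $v\neq0$. Let $\zeta:=\lim_{y\to0}\xi(y)/y^j$; all components of $\zeta$ except possibly the first are zero. At $w=m(y)+y^j\omega$, uniformly for bounded $\omega$, we have $U_w=y^jQ\omega+O(y^{j+1})$ and, using \eqref{env},
\begin{align*}
U_y&=-jy^{2j-1}\,Qv\cdot\omega+O(y^{2j}),\\
h&=y^{2j}\big[Q\omega\cdot(Av+A\omega+\zeta)+|H(v+\omega)|^2\big]+O(y^{2j+1}).
\end{align*}
Let $Qv\cdot\omega=0$. The intermediate value theorem on the line $\omega+\R v$ gives vectors $\omega_y\to\omega$, as $y\downarrow0$, at which $U_y=0$ and hence $h\leq0$. So the expression in square brackets is nonpositive on the hyperplane $Qv\cdot\omega=0$.

Taking $\omega=0$ gives $Hv=0$. The part linear in $\omega$ must then vanish on the hyperplane, that is, $Av+\zeta=\gamma v$ for some $\gamma\in\R$. Rows $2,\dots,K$ of this equation read $v_{i-1}=(1+\gamma)v_i$. Since $Hv=0$ means that $v_K$ and the $b$-component of $v$ vanish, we get $v=0$, a contradiction. \hfill$\blacksquare$

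The number of sign changes enters through the following interpolation inequality.

\begin{lem}\label{L4}
Let $\rho\geq3$ be odd, let $\eps\leq1$, and let $y$ be continuous on $[0,\eps]$. Suppose that $[0,\eps]$ splits into $\nu$ intervals, on each of which $y\geq0$ or $y\leq0$. If $\dot b=-b+y^{3\rho}$, then $S:=\int_0^\eps|y|^3dt$ and $J:=\int_0^\eps b^2dt$ satisfy
\begin{equation}\label{interp}
S^{2\rho}\leq C\nu^2\eps^{2\rho-3}J,
\end{equation}
where $C$ depends only on $\rho$.
\end{lem}

\textbf{Proof:} Let $I$ be one of the intervals, $\tau_I$ its length, and $S_I,J_I$ the corresponding integrals over $I$. Let $\chi(t)$ be the distance from $t$ to the endpoints of $I$. The derivative of $e^tb$ is $e^ty^{3\rho}$, which keeps its sign on $I$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\int_I|y|^{3\rho}\chi\,dt\leq\Big|\int_I(e^tb)'\chi\,dt\Big|\leq\int_Ie^t|b|\,dt\leq C(\tau_IJ_I)^{1/2}.
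\]
Since $\rho>2$, H\"older's inequality yields
\[
S_I^\rho\leq\Big(\int_I\chi^{-1/(\rho-1)}dt\Big)^{\rho-1}\int_I|y|^{3\rho}\chi\,dt\leq C\tau_I^{\rho-2}(\tau_IJ_I)^{1/2}.
\]
Thus $S_I\leq C\tau_I^{(2\rho-3)/(2\rho)}J_I^{1/(2\rho)}$. We sum over the $\nu$ intervals and apply H\"older's inequality with exponents $2\rho/(2\rho-3)$, $2\rho$ and $\rho$. \hfill$\blacksquare$

For the upper bounds, call an input on $[0,\eps]$ a \emph{loop} if it steers $(w,y)$ from $(0,0)$ back to $(0,0)$. Its \emph{gain} is the resulting increment $\int_0^\eps L\,dt$ of $z$. Every loop has zero mean.

\begin{lem}\label{L5}
Assume H1. Suppose that for all small $\eps$ there are loops on $[0,\eps]$ with positive and with negative gain, bounded independently of $\eps$. Then some real analytic $V_*\in\mathcal V$ satisfies the hypothesis of Proposition \ref{P1} for all small $\eps$. The inputs are these loops on the $z$-axis and constants elsewhere, the constant being zero where $gV_*=0$.
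\end{lem}

\textbf{Proof:} Let $q$ be the positive definite quadratic form with $\nabla q\cdot Aw=-|w|^2$. Choose an integer $l\geq1$ with $|L(w,0)|\leq C(|w|^2+|w|^{2l})$, and put
\[
V_*:=\sqrt{1+z^2}-1+M\big(q(w)+q(w)^l\big)+y^2.
\]
Its only critical point is zero. Since $|\partial_zV_*|\leq1$, for large $M$ we have $(fV_*)(z,w,0)\leq-|w|^2$. So $u=0$ lowers $V_*$ where $y=0$ and $w\neq0$. On a bounded set $\Omega$ it also follows that $fV_*\leq C_\Omega|y|$, while $gV_*=2y$. So $u=-C_\Omega\operatorname{sign}y$ lowers $V_*$ where $y\neq0$. At $(z,0,0)\neq0$, a short loop whose gain has the sign of $-z$ reduces $|z|$ and lowers $V_*$. In all cases \eqref{decb} holds for small $\eps$, because the inputs are bounded. \hfill$\blacksquare$

\medskip
\textbf{Proof of Proposition \ref{P2}:} \textbf{(i)} If $fV>\mu|gV|$ at states arbitrarily near zero, take one of them as $x_0$. No input bounded by $\mu$ lowers $V$ from it in short time, and there is nothing more to prove. Otherwise \eqref{weak} holds, and we take $x_0$ and $U$ from Lemma \ref{L1}.

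Let $|u|\leq\mu$ and let $\eps$ be small. The trajectory from $x_0$ then stays in the region where \eqref{level} and \eqref{Ulow} hold, and $|y|\leq\mu\eps\leq1$. With $S$ and $J$ as in Lemma \ref{L4},
\[
\max_{[0,\eps]}|w|\leq CS,\qquad y(\eps)^4=\int_0^\eps4y^3u\,dt\leq4\mu S.
\]
Hence $z(\eps)-z_0\geq J-C\eps S^{2\rho}$, and Lemma \ref{L3} gives $U(w(\eps),y(\eps))\geq-C\eps S^{2\rho}$. By \eqref{level}, an input which lowers $V$ must satisfy
\begin{equation}\label{nec}
J<C\eps S^{2\rho}.
\end{equation}
We may assume $\sch(u)<\infty$. Then $y$ is monotone on each of $\sch(u)+1$ intervals, so Lemma \ref{L4} applies with $\nu\leq2\sch(u)+2$. From \eqref{interp} and \eqref{nec} we get $J<C\nu^2\eps^{2\rho-2}J$. Thus $J>0$ and $\nu\geq c\eps^{1-\rho}$, which gives \eqref{main} for small $\eps$.

\textbf{(ii)} By Lemma \ref{L5}, it suffices to construct bounded loops with $O(\eps^{1-\rho})$ switchings and gains of either sign.

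\textbf{Step 1}: We define the input. Let $N$ be a large integer and $\delta:=\eps/((K+1)N)$. Let $\varphi$ be the piecewise linear function on $[0,1]$ with values $0,1,0,-\eta,0$ at the nodes $0,\frac13,\frac23,\frac56,1$, where $\eta=\eta(\delta)>0$ is determined by
\begin{equation}\label{pulse}
\int_0^1e^{\delta s}\varphi(s)^{3\rho}ds=0.
\end{equation}
As $\delta\to0$, we have $\eta\to2^{1/(3\rho)}$, and therefore
\begin{equation}\label{kap}
\int_0^1e^{\delta s}\varphi(s)^3ds\to\frac{2-2^{1/\rho}}{12}>0.
\end{equation}
For $q=0,\dots,K$ and $qN\leq i<(q+1)N$, put $\theta_i:=(-1)^q2^{-K}\binom Kq$ and
\[
y(\delta(i+s)):=\delta\,(\theta_ie^{-i\delta})^{1/3}\varphi(s),\qquad0\leq s\leq1.
\]
For small $\delta$, the input $u=\dot y$ is piecewise constant, is bounded by $12$, and has at most $4(K+1)N$ switchings.

\textbf{Step 2}: We check that $u$ is a loop. Clearly $y(\eps)=0$, and by \eqref{pulse} $b$ vanishes at all multiples of $\delta$. The solution of \eqref{chain} with zero initial value is given by
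\begin{equation}\label{mom}
e^ta_l(t)=\int_0^t\frac{(t-s)^{l-1}}{(l-1)!}\,e^sy(s)^3ds,\qquad l=1,\dots,K.
\end{equation}
At $t=\delta(i+s)$ we have $e^ty^3=\delta^3\theta_ie^{\delta s}\varphi(s)^3$. Hence $a_l(\eps)=\sum_i\theta_iP_l(i)$, where $P_l$ is a polynomial of degree less than $K$. This sum is zero, because each $K$-th difference $\sum_q(-1)^q\binom KqP_l(i+qN)$ vanishes.

\textbf{Step 3}: We estimate the gain, with constants independent of $N$. We have $|b|\leq C\delta^{3\rho+1}$ and $|a_K|\leq C\delta^3\eps^K$. For $N\delta/2\leq t\leq N\delta$ and large $N$, \eqref{kap} and \eqref{mom} give $a_1(t)\geq\delta^4(cN-C)\geq c\delta^3\eps$. Therefore
\[
\int_0^\eps L\,dt\leq\delta^{6\rho}\eps^{2\rho+1}\Big(C\delta^2\eps^{-2\rho}+C\delta^{6-6\rho}\eps^{2K-2\rho}-c\Big).
\]
Take $N:=\lceil\Lambda\eps^{1-\rho}\rceil$. The first term in parentheses is at most $C/\Lambda^2$, which is less than $c/2$ for a large fixed $\Lambda$. The second is then $O(\eps^{2(K-3\rho^2+2\rho)})$, and tends to zero by the choice of $K$. So the gain is negative for all small $\eps$.

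Finally, for $0<\sigma\leq1$ the input $\sigma u$ is again a loop, with gain
\[
\sigma^6\int_0^\eps a_K^2\,dt+\sigma^{6\rho}\int_0^\eps(b^2-a_1^{2\rho})\,dt.
\]
The first integral is positive, since $a_K\equiv0$ would force $y\equiv0$. So this gain is positive for small $\sigma$. \hfill$\blacksquare$

\begin{rem}
Inequality \eqref{nec} also excludes inputs $u(t)=u_0(t/\eps)$ obtained by rescaling a fixed nonzero bounded input, even if $\sch(u_0)=\infty$. For these, $J\geq c\eps^{6\rho+3}$ for small $\eps$, whereas $\eps S^{2\rho}=O(\eps^{8\rho+1})$.
\end{rem}

\medskip
\textbf{Proof of Proposition \ref{P3}:} \textbf{(i)} Take $x_0$ and $U$ from Lemma \ref{L1}. Let $\eps$ be small, and let $u$ have zero mean, with $|u|\leq\mu$ and $\sch(u)\leq K$. Then $y$ vanishes at $0$ and $\eps$, and is monotone between at most $K$ interior nodes. So it changes sign at most $K-1$ times. Hence there is a monic polynomial $p$ of degree $d\leq K-1$, with all roots in $[0,\eps]$, such that $py$ keeps one sign. The coefficients of $p$ in powers of $\eps-t$ are bounded, so \eqref{mom} gives
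\[
\int_0^\eps|p||y|^3dt\leq\Big|\int_0^\eps p\,e^ty^3dt\Big|\leq C|w(\eps)|.
\]
Let $\hat y:=\max|y|\leq1$. We have $|y|\geq\hat y/2$ on an interval of length $\tau=\hat y/(2\mu)$. The integral of $|p|$ over this interval is at least $c\tau^{d+1}$, by rescaling and equivalence of norms on polynomials of degree at most $d$. Thus $|w(\eps)|\geq c\hat y^{K+3}$. By Lemma \ref{L2}, $U(w,0)\geq c|w|^2$ near zero, so
\[
z(\eps)-z_0+U(w(\eps),0)\geq(c-\eps)\,\hat y^{2K+6}\geq0.
\]
By \eqref{level}, $u$ does not lower $V$.

\textbf{(ii)} We cancel the moments \eqref{mom} by the antipodal argument of Hobby and Rice \cite{HR}. For a unit vector $v\in\R^{K+1}$, let $\varphi_v$ be the piecewise linear function on $[0,1]$ which vanishes at $0$ and $1$ and equals $v_i$ at $i/(K+2)$, $i=1,\dots,K+1$. Put $y(t):=\sigma\eps\varphi_v(t/\eps)$ with $\sigma>0$. The input $u=\dot y$ has at most $k$ switchings and is bounded by $2(K+2)\sigma$.

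The map $v\mapsto w(\eps)\in\R^K$ is continuous and odd on the $K$-dimensional sphere, so it has a zero by the Borsuk--Ulam theorem. For this $v$, the input is a loop for every $\sigma$. Its gain is at most
\[
\eps^{2K+7}\big(C\sigma^6-c\sigma^{2K+6}+\sigma^{4K+6}\eps^{2K}\big),
\]
with constants independent of $v$ and $\sigma$. This is negative for a large fixed $\sigma$ and all small $\eps$. For fixed $\eps$ and small $\sigma$, the positive term $\int_0^\eps a_K^2dt$, of order $\sigma^6$, dominates, and the gain is positive. Lemma \ref{L5} completes the proof. \hfill$\blacksquare$

\section{An illustrative example}
The case $k=2$ of Proposition \ref{P3} is the system
\begin{equation}\label{ex}
\dot z=a^2-y^8+y^{10},\qquad\dot a=-a+y^3,\qquad\dot y=u.
\end{equation}
By Remark \ref{R1}, no $V\in\mathcal V$ satisfies the hypotheses of \cite[Proposition 3]{CT} for \eqref{ex}, whatever the order of the brackets. With one more switching, an explicit solution is available.

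CLAIM: The function $V=\sqrt{1+z^2}-1+a^2+y^2$ satisfies the hypothesis of Proposition \ref{P1}. Constant inputs suffice off the $z$-axis. At $(z,0,0)\neq0$ one may take $\eps=4T$ and
\[
u(t)=\begin{cases}\sigma,&t\in[0,T]\cup(3T,4T],\\-\sigma,&t\in(T,3T],\end{cases}
\qquad
\sigma=\begin{cases}2,&z>0,\\1/2,&z<0.\end{cases}
\]

\emph{Proof of Claim}: Since $(fV)(z,a,0)\leq-a^2$, the states off the axis are treated as in Lemma \ref{L5}. Starting on the axis, we have $y(4T)=0$ and $a(t)=a_0(t)+O(T^5)$, where $a_0(t):=\int_0^ty^3ds$. The function $a_0$ takes values in $[0,\sigma^3T^4/2]$, is at least $\sigma^3T^4/4$ on $[T,3T]$, and vanishes at $4T$. Also $\int_0^{4T}y^8dt=4\sigma^8T^9/9$. Hence
\[
z(4T)-z=\sigma^6T^9\big(\kappa-\tfrac49\sigma^2\big)+O(T^{10})
\]
for a constant $\kappa\in[\frac18,1]$. The leading coefficient is negative for $\sigma=2$ and positive for $\sigma=1/2$. Since $a(4T)^2=O(T^{10})$, the input lowers $V$ for small $T$. \hfill$\blacksquare$

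\section{Conclusion}
With bounded inputs and Lyapunov functions in $\mathcal V$, the number of switchings needed to obtain a decrease in time $\eps$ can grow like an arbitrarily large power of $1/\eps$, even for polynomial single-input systems and the best choice of function. For zero-mean inputs, every finite number $k\geq2$ occurs as the optimum. These bounds concern the decrease of a smooth function over one short interval; they do not restrict stabilizers based on nonsmooth functions. We do not know whether they remain true when critical points of $V$ accumulate at the origin, nor what the least dimension is in which the phenomenon of Proposition \ref{P2} occurs.

\end{document}
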